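\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Sb}{S_b^{\mathrm{ML}}}
\newcommand{\Sw}{S_w^{\mathrm{ML}}}
\newcommand{\St}{S_t^{\mathrm{ML}}}
\newcommand{\WF}{W_{\mathrm{F}}}
\newcommand{\WML}{W_{\mathrm{ML}}}
\newcommand{\kmax}{k_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
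\DeclareMathOperator{\col}{col}

\title{On the Near-Optimality of Multilabel Fisher Discriminants at Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher's discriminant uses two moments of the data, while a problem with $L$ labels has up to $2^L$ classes. We show that for a broad class of label distributions little is lost, whatever the projection rank $r$. We work in the linear label-effect model with Gaussian noise and strongly Rayleigh labels, a class that includes independent, uniform fixed-cardinality and determinantal labels. The rank-$r$ Fisher projection retains at least as much label information as any rank-$r$ projection does when the noise variance is multiplied by $32+8a^2$. Here $a$ bounds the effect of changing one label, in noise units. The factor does not depend on the dimension, the rank, the number of labels or their cardinality, and its order is optimal. For arbitrary label distributions and fixed $a$, the right order is the squared maximum cardinality.

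The proof rests on a new small-ball inequality for linear images of strongly Rayleigh measures, with a determinantal bound and an absolute constant. It also gives a dimension-free Kolmogorov--Rogozin inequality, and two-sided label-distance bounds for $r<L$. Finally, for independent labels we show that the usual multilabel scatter matrices are near-optimal for per-label information. In contrast, their trace ratio under the Stiefel constraint can discard all but one informative direction.
\end{abstract}

\section{Introduction}

Linear Discriminant Analysis (LDA) \citep{fisher,rao} reduces $d$ features to $r$ by maximizing a ratio of scatter matrices. The ratio is a surrogate for what one wants, namely the $r$ features from which the labels can best be predicted. For Gaussian classes with a common covariance, the two goals agree once $r$ reaches the rank of the between-class scatter. Below that rank they can differ. Two lines of work bear on this difference in the multilabel setting.

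\paragraph{Multilabel Fisher discriminants.}
\citet{wang} defined scatter matrices for samples with several labels, and \citet{sun} studied the related canonical correlation analysis (CCA). \citet{kb} analyzed these scatter matrices under orthogonality constraints. They showed that the between-class rank can reach the number of labels $L$, and that four Fisher objectives share an optimizer under total-scatter orthogonality. In an additive model for label effects, they bounded projected distances by Hamming distances and gave subspace estimation rates. They asked whether the maximum cardinality $\kmax$ is a true cost of multilabel estimation.

\paragraph{Bayes-optimal projections.}
Other authors optimize the Bayes error \citep{hamsici}, the mutual information with the label \citep{chen}, or an approximation to it \citep{nenadic}. These problems are nonconvex, and their objectives sum over all classes. It is known that a Fisher determinant bounds the information from above \citep{nenadic,chen}. An upper bound alone does not show that its maximizer is any good.

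\paragraph{Why the reduced-rank case matters.}
With many labels, dimension reduction means $r\ll L$. The lower constant in the label-distance bound of \citet{kb} is zero whenever $r<L$. Some label sets may then collide, and the useful questions are how many collide and whether another projection would do much better. Good projections make collisions exponentially rare in $r$, so this is a small-ball problem in growing dimension.

\paragraph{The gap.}
To our knowledge, no available inequality answers these questions. The closest results are the following.
\begin{itemize}
\item \textbf{Classical concentration functions.} The multivariate bounds of \citet{esseen} and \citet{halasz} concern independent summands, and their constants depend on the dimension.
\item \textbf{High-dimensional small-ball bounds.} \citet{rv} obtain dimension-free constants, but for binary coordinates their bounds gain only a constant factor per dimension. \citet{fjz} sharpen Hal\'asz's bounds for random signs in terms of ranks or stable ranks of blocks of columns.
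\item \textbf{Entropy and transport bounds.} The log-determinant inequality of \citet{zf} needs continuous inputs. Wasserstein central limit theorems \citep{emz}, recently sharpened by \citet{fang} and \citet{ruan}, yield additive entropy estimates for smoothed independent sums. They do not control exponentially small probabilities, and they require independence.
\item \textbf{Dependent labels.} Strongly Rayleigh measures satisfy multivariate central limit theorems in fixed dimension \citep{glp,ms}.
\end{itemize}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A determinantal small-ball inequality} (Section~\ref{sec:ball}). It holds for every linear image of every strongly Rayleigh measure, and for every sum of independent random vectors.
\item \textbf{Near-optimality at every rank} (Section~\ref{sec:opt}). The Fisher determinant determines both label information and label confusion, up to a fixed change of noise level. The Fisher projection is therefore optimal up to that change. The cardinality costs a factor of order $\kmax^2$ for arbitrary labels and nothing for strongly Rayleigh labels.
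\item \textbf{A separation between objectives} (Section~\ref{sec:obj}). For independent labels, the common optimizer under total-scatter orthogonality is near-optimal for per-label information. The trace ratio and the trace difference under the Stiefel constraint admit no such guarantee.
\item \textbf{A finite-sample version} (Section~\ref{sec:stat}), which needs no eigenvalue gap.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}

A label vector is a random $y\in\{0,1\}^L$ with marginals $p_\ell=\E y_\ell>0$ and covariance $\Sigma_y$. Put $D=\diag(p_1,\dots,p_L)$. The cardinality $k=\sum_\ell y_\ell$ has mean $\bar k$ and largest possible value $\kmax$. We write $|\cdot|$ for the Euclidean norm and $I(\cdot\,;\cdot)$ for mutual information in nats.

We use the linear label-effect model of \citet{kb} with Gaussian noise:
\[
x=\mu+Ay+\epsilon,\qquad A=[\alpha_1,\dots,\alpha_L]\in\R^{d\times L},\qquad \epsilon\sim N(0,\Sigma_w),
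\]
where $\Sigma_w\succ0$ and $\epsilon$ is independent of $y$. A \emph{projection} is a matrix $W\in\R^{d\times r}$ of rank $r$. Observing $W^\top x$ is equivalent to observing
\[
z=By+g,\qquad B=(W^\top\Sigma_wW)^{-1/2}W^\top A=[b_1,\dots,b_L],\qquad g\sim N(0,I_r).
\]
We introduce a dummy label $0$ with $\alpha_0=0$ and $b_0=0$, and set
\[
\Lambda(W)=B\Sigma_yB^\top,\qquad
a(W)=\max_{0\le\ell,m\le L}|b_\ell-b_m|,\qquad
a=\max_{0\le\ell,m\le L}|\Sigma_w^{-1/2}(\alpha_\ell-\alpha_m)|.
\]
Thus $a$ is the largest effect of adding, removing or exchanging one label, in noise units. We assume $a>0$. The matrix $(W^\top\Sigma_wW)^{-1/2}W^\top\Sigma_w^{1/2}$ has orthonormal rows, so $a(W)\le a$. A bound on $a$ does not bound $\Lambda(W)$, which can grow with the number of labels.

\subsection{Scatter Matrices and Fisher Objectives}

If each label set is a class, the between-class and within-class scatters are $A\Sigma_yA^\top$ and $\Sigma_w$. Let $\lambda_1\ge\dots\ge\lambda_d$ be their generalized eigenvalues. The \emph{Fisher projection} $\WF$ consists of $r$ leading generalized eigenvectors; it is also the CCA projection. By Poincar\'e separation, the ordered eigenvalues $\lambda_i(W)$ of $\Lambda(W)$ satisfy
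\begin{equation}\label{eq:interlace}
\lambda_i(W)\le\lambda_i=\lambda_i(\WF),\qquad i=1,\dots,r.
\end{equation}

The multilabel scatter matrices studied by \citet{kb} have the population versions
\[
\Sb=A\Sigma_yD^{-1}\Sigma_yA^\top,\qquad
\St=ATA^\top+\bar k\,\Sigma_w,\qquad \Sw=\St-\Sb,
\]
where $T=\E[k\,(y-p)(y-p)^\top]$. Under the constraint $W^\top\St W=I_r$, their four objectives are all maximized by $r$ leading generalized eigenvectors of $(\Sb,\St)$. We call this projection $\WML$. It maximizes
\[
\Theta(W)=\tr\bigl[(W^\top\St W)^{-1}W^\top\Sb W\bigr].
\]

\begin{remark}\label{rem:same}
Suppose $\Sigma_yD^{-1}\Sigma_y=\beta\Sigma_y$ and $T=\tau\Sigma_y$ with $\beta,\tau>0$. Then the two eigenproblems have the same eigenvectors, and their eigenvalues are related by the increasing map $\lambda\mapsto\beta\lambda/(\tau\lambda+\bar k)$. So $\WML$ is a Fisher projection. This covers single-label data, independent categorical attributes with arbitrary frequencies, uniformly random label sets of fixed size less than $L$, and independent labels of equal frequency.
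\end{remark}

\subsection{Measures of Label Separation}

\begin{definition}[Information and confusion]
Let $y'$ be drawn from the label distribution. The \emph{label information}, \emph{per-label information} and \emph{confusion} of $W$ are
\[
\cI(W)=I(y;z),\qquad
\cM(W)=\sum_{\ell=1}^L I(y_\ell;z),\qquad
\cC(W)=\max_{y\in\{0,1\}^L}\E_{y'}\,e^{-|B(y-y')|^2/8}.
\]
A superscript $(K)$ denotes the same quantity when the noise covariance is $K\Sigma_w$.
\end{definition}

The first two are the reductions in Bayes log-loss for predicting the whole label set and for predicting each label. The third is the average Bhattacharyya overlap between the worst label set and a random one. All three depend only on $\col(W)$, so imposing $W^\top W=I_r$ loses nothing.

\subsection{Distributional Assumptions}

\begin{definition}[Regular label distributions]
The law of $y$ is \emph{strongly Rayleigh} if its generating polynomial $\E\prod_\ell\zeta_\ell^{y_\ell}$ does not vanish when all $\operatorname{Im}\zeta_\ell>0$. For $\kappa\ge1$, it is \emph{$\kappa$-regular} if it is a mixture of strongly Rayleigh laws, each with covariance $\succeq\Sigma_y/\kappa$.
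\end{definition}

Strongly Rayleigh laws are $1$-regular. They include the examples of Remark~\ref{rem:same}, independent labels with any frequencies, independent labels conditioned on their cardinality, determinantal processes with Hermitian kernels, and weighted random spanning trees \citep{bbl}.

Regularity also allows positive correlations. Start from any label law, and redraw each label independently from its marginal with probability $\rho>0$. Given the original labels, the new ones are independent with variances at least $\rho p_\ell(1-p_\ell)$. If the new law has $\Sigma_y\preceq\eta\diag(p_\ell(1-p_\ell))$, it is therefore $(\eta/\rho)$-regular.

We use two published results.
\begin{itemize}
\item[(F1)] \citep{bbl}. Distinct coordinates of a strongly Rayleigh vector have nonpositive covariance. Every strongly Rayleigh law on $\{0,1\}^L$ is the law of the first $L$ coordinates of a strongly Rayleigh vector in $\{0,1\}^{2L}$ with exactly $L$ ones (its symmetric homogenization).
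\item[(F2)] \citep{hv,lpr}. Let $f(s_0,s_1,s_2)$ be a real homogeneous polynomial of degree $n$ with $f(1,0,0)=1$. Suppose $f(\cdot,s_1,s_2)$ has only real zeros for all real $s_1,s_2$. Then $f=\det(s_0I_n+s_1U+s_2V)$ for some real symmetric matrices $U,V$.
\end{itemize}

\section{A Determinantal Small-Ball Inequality}\label{sec:ball}

The proof has two steps. We bound the characteristic function of $y$ using only its covariances, and then integrate that bound against a Gaussian measure.

\subsection{The Characteristic Function of the Labels}

For $1\le\ell<m\le L$ put $w_{\ell m}=-\Cov(y_\ell,y_m)$, and for $1\le m\le L$ put $w_{0m}=\Cov(y_m,k)$.

\begin{lemma}\label{lem:cf}
Let $y$ be strongly Rayleigh. Then all $w_{\ell m}\ge0$ and $\Sigma_y\preceq D$. For $t\in\R^L$, with $t_0=0$,
\begin{align}
t^\top\Sigma_yt&=\sum_{0\le\ell<m\le L}w_{\ell m}(t_\ell-t_m)^2,\label{eq:laplace}\\
\bigl|\E e^{\mathrm it^\top y}\bigr|&\le\exp\Bigl(-\sum_{0\le\ell<m\le L}w_{\ell m}\bigl(1-\cos(t_\ell-t_m)\bigr)\Bigr).\label{eq:cf}
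\end{align}
\end{lemma}

\begin{proof}
By (F1), extend $y$ to a strongly Rayleigh $\tilde y\in\{0,1\}^{2L}$ with exactly $L$ ones. Let $\tilde p$ be its mean and $G$ its generating polynomial, and put $\tilde w_{\ell m}=-\Cov(\tilde y_\ell,\tilde y_m)\ge0$ for $\ell\ne m$. The rows of $\Cov(\tilde y)$ sum to zero. Hence
\begin{equation}\label{eq:lap2}
\Var(u^\top\tilde y)=\sum_{\ell<m}\tilde w_{\ell m}(u_\ell-u_m)^2\qquad(u\in\R^{2L}),
\end{equation}
and $w_{0\ell}=\sum_{m>L}\tilde w_{\ell m}\ge0$ for $\ell\le L$. Extend $t$ by zeros to $\R^{2L}$. Then \eqref{eq:lap2} gives \eqref{eq:laplace}.

For $u,v\in\R^{2L}$, consider $f(s_0,s_1,s_2)=G(s_0\mathbf 1+s_1u+s_2v)$. It is homogeneous of degree $L$, and $f(1,0,0)=1$. For real $s_1,s_2$ it has no zero with $\operatorname{Im}s_0>0$. Its coefficients are real, so all its zeros in $s_0$ are real. By (F2), $f=\det(s_0I+s_1U+s_2V)$ with $U,V$ real symmetric. In particular,
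\[
\det(I+sU)=\E\prod_\ell(1+su_\ell\tilde y_\ell).
\]
Take logarithms near $s=0$ and compare the coefficients of $s^2$:
\begin{equation}\label{eq:trace}
\tr U^2=\sum_\ell\tilde p_\ell u_\ell^2-\Var(u^\top\tilde y).
\end{equation}
The same identity holds for $V$ and $v$. Since $\tr U^2\ge0$ for every $u$, we get $\Sigma_y\preceq D$.

Now choose $u_\ell=\cos t_\ell$ and $v_\ell=\sin t_\ell$, so that $\E e^{\mathrm it^\top y}=f(0,1,\mathrm i)=\det(U+\mathrm iV)$. The squared singular values of $U+\mathrm iV$ sum to $\tr U^2+\tr V^2$. Apply $s\le e^{s-1}$ to each of them, and use \eqref{eq:trace} together with $\sum_\ell\tilde p_\ell=L$:
\[
\bigl|\E e^{\mathrm it^\top y}\bigr|^2\le\exp(\tr U^2+\tr V^2-L)
=\exp\bigl(-\Var(u^\top\tilde y)-\Var(v^\top\tilde y)\bigr).
\]
Finally, $(u_\ell-u_m)^2+(v_\ell-v_m)^2=2(1-\cos(t_\ell-t_m))$, so \eqref{eq:lap2} gives \eqref{eq:cf}.
\end{proof}

The use of (F2) to transfer matrix inequalities to polynomials is due to \citet{gurvits}.

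\subsection{A Gaussian Integral Bound}

If $1-\cos t$ were replaced by $t^2/2$, the Gaussian integral of \eqref{eq:cf} would be a determinant. The next lemma shows that the additional maxima caused by periodicity only reduce the weights, by factors that do not involve the dimension.

\begin{lemma}\label{lem:gauss}
Let $v_1,\dots,v_N\in\R^r$ and $w_1,\dots,w_N\ge0$. Let $\theta$ be a Gaussian vector with any mean and with covariance $0\preceq\Gamma\preceq I$. Then
\[
\E\exp\Bigl(-\sum_{i=1}^Nw_i(1-\cos v_i^\top\theta)\Bigr)\le\det(I+\Gamma Q_N)^{-1/2},
\qquad Q_N=\sum_{i=1}^N\frac{w_i\,v_iv_i^\top}{8(1+|v_i|^2)}.
\]
\end{lemma}

\begin{proof}
We use induction on $N$, for all such Gaussian vectors at once. The case $N=0$ is trivial. For $N\ge1$, let $F(\theta)$ be the product of the first $N-1$ factors, and put
\[
v=v_N,\qquad c=\Gamma^{1/2}v,\qquad H=I+\Gamma^{1/2}Q_{N-1}\Gamma^{1/2}.
\]
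By induction, $\E F\le(\det H)^{-1/2}$. If $c=0$, the last term does not change the determinant and we are done. Otherwise let $q=c^\top H^{-1}c>0$ and $t=v^\top\theta$. For $w\ge0$ define
\[
M(w)=(\det H)^{1/2}\,\E\bigl[F(\theta)e^{-w(1-\cos t)}\bigr],\qquad
w_*=\frac{8(1+|v|^2)}{q}.
\]
We have $M(0)\le1$. The matrix determinant lemma gives $\det(I+\Gamma Q_N)=(1+w_N/w_*)\det H$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
M(w)^2\le(1+w/w_*)^{-1}\qquad\text{for all }w\ge0.
\end{equation}

\emph{Step 1: Conditioning.} Let $P$ be the orthogonal projector onto $c^\perp$. Given $t$, the vector $\theta$ is Gaussian with covariance $\Gamma'=\Gamma^{1/2}P\Gamma^{1/2}\preceq I$. The number $\det(I+\Gamma'Q_{N-1})$ is the determinant of the compression of $H$ to $c^\perp$. By the cofactor formula for $H^{-1}$, it equals $q\det H/|c|^2$. The induction hypothesis thus gives, for every value of $t$,
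\[
\E[F\mid t]\le(\det H)^{-1/2}\,|c|/\sqrt q.
\]

\emph{Step 2: A one-dimensional integral.} The variable $t$ is Gaussian with variance $|c|^2\le|v|^2$. The superlevel sets of its density $\varphi$ are intervals, and an interval of length $l$ contains at most $1+l/(2\pi)$ points of $s+2\pi\mathbb Z$. Integrating over the levels,
\[
\sum_{j\in\mathbb Z}\varphi(s+2\pi j)\le\frac1{\sqrt{2\pi}\,|c|}+\frac1{2\pi}.
\]
On $[-\pi,\pi]$ we have $1-\cos s\ge2s^2/\pi^2$, so $\int_{-\pi}^{\pi}e^{-w(1-\cos s)}ds\le\sqrt{\pi^3/(2w)}$ for $w>0$. The product of these two bounds is a bound on $\E e^{-w(1-\cos t)}$. Combining it with Step 1 and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:large}
M(w)^2\le\frac{\pi^2}{4wq}\Bigl(1+\frac{|c|}{\sqrt{2\pi}}\Bigr)^2
\le\Bigl(\frac{\pi^2}4+\frac\pi8\Bigr)\frac{1+|v|^2}{wq}
\le\frac{w_*}{e\,w},
\end{equation}
because $\pi^2/4+\pi/8<2.87<8/e$.

\emph{Step 3: Interpolation.} If $w\ge w_*$, then $ew/w_*\ge1+w/w_*$, and \eqref{eq:large} implies \eqref{eq:goal}. If $w=sw_*$ with $0\le s\le1$, H\"older's inequality and \eqref{eq:large} give
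\[
M(w)^2\le M(0)^{2(1-s)}M(w_*)^{2s}\le e^{-s}\le(1+s)^{-1}.\qedhere
\]
\end{proof}

Rescaling the weights by H\"older's inequality goes back to \citet{esseen}. Here the new weight $w_*$ is chosen from the leverage $q$ of $v$ relative to the other vectors. This choice is what produces the determinant.

\subsection{The Inequality and Its Consequences}

\begin{theorem}[Determinantal small-ball inequality]\label{thm:ball}
Let $y$ be strongly Rayleigh, let $B=[b_1,\dots,b_L]$ be any real $r\times L$ matrix, and put $b_0=0$. Then
\[
\sup_{z\in\R^r}\E\,e^{-|By-z|^2/2}\le
\det\Bigl(I+\frac18\sum_{0\le\ell<m\le L}w_{\ell m}\frac{(b_\ell-b_m)(b_\ell-b_m)^\top}{1+|b_\ell-b_m|^2}\Bigr)^{-1/2}.
\]
If all $|b_\ell-b_m|\le a$, the right side is at most $\det\bigl(I+\frac{B\Sigma_yB^\top}{8(1+a^2)}\bigr)^{-1/2}$.
\end{theorem}

\begin{proof}
For $\theta\sim N(0,I_r)$ we have $e^{-|u|^2/2}=\E_\theta e^{\mathrm i\theta^\top u}$. So the left side is at most $\E_\theta|\E_y e^{\mathrm i\theta^\top By}|$. Apply \eqref{eq:cf} with $t=B^\top\theta$, and then Lemma~\ref{lem:gauss} with the vectors $b_\ell-b_m$. The last claim follows from \eqref{eq:laplace}.
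\end{proof}

The same argument applies to independent sums, with no moment assumption.

\begin{corollary}[Dimension-free Kolmogorov--Rogozin inequality]\label{cor:kr}
Let $X_1,\dots,X_n$ be independent random vectors in $\R^r$ with sum $S$. Let $\Delta_i$ be the difference of two independent copies of $X_i$. Then
\[
\sup_z\E\,e^{-|S-z|^2/2}\le\det\Bigl(I+\frac1{16}\sum_{i=1}^n\E\frac{\Delta_i\Delta_i^\top}{1+|\Delta_i|^2}\Bigr)^{-1/2}.
\]
\end{corollary}

\begin{proof}
We have $|\E e^{\mathrm i\theta^\top X_i}|^2=\E\cos\theta^\top\Delta_i\le\exp(-\E(1-\cos\theta^\top\Delta_i))$. For finitely supported $X_i$, take square roots and argue as in Theorem~\ref{thm:ball}. For fixed $z$, both sides are continuous under weak convergence of the laws of the $X_i$. The general case follows by approximation.
\end{proof}

\begin{remark}
By Markov's inequality, every ball of radius $R$ has probability at most $e^{R^2/2}$ times these bounds. For example, let $B$ count the labels in each of $r$ disjoint groups. Then $\PP(By=z)\le\det(I+\Cov(By)/24)^{-1/2}$ for every strongly Rayleigh law, every $r$ and every $z$.
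\end{remark}

\section{Label-Distance Preservation and Optimality}\label{sec:opt}

\subsection{A Two-Sided Bound}

\begin{theorem}[The Fisher determinant measures separation]\label{thm:two}
Let the label law be $\kappa$-regular, let $W$ be any projection, and put $K=8\kappa(4+a(W)^2)$. Then
\begin{equation}\label{eq:two}
\det(I+\Lambda(W))^{-1/2}\ \le\ e^{-\cI(W)}\ \le\ \cC(W)\ \le\ \det(I+\Lambda(W)/K)^{-1/2}.
\end{equation}
For an arbitrary label law, \eqref{eq:two} holds with $K=8(4+\kmax^2a(W)^2)$.
\end{theorem}

\begin{proof}
The first two inequalities are classical \citep{gallager}. The first holds because a Gaussian maximizes entropy for a given covariance. For the second, let $f(z)$ and $f(z\mid y)$ be the marginal and conditional densities of $z$. Put $\iota=\log(f(z\mid y)/f(z))$, so that $\E\iota=\cI(W)$. For independent $y,y'$, Jensen's inequality gives
\begin{equation}\label{eq:cutoff}
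\E\,e^{-|B(y-y')|^2/8}=\int\Bigl(\E_y\sqrt{f(z\mid y)}\Bigr)^2dz
=\E\bigl(\E[e^{-\iota/2}\mid z]\bigr)^2\ge e^{-\cI(W)}.
\end{equation}
The left side is at most $\cC(W)$.

For the third inequality, apply Theorem~\ref{thm:ball} to the matrix $B/2$ and to each strongly Rayleigh component of the label law. A component with covariance $\Sigma'\succeq\Sigma_y/\kappa$ contributes at most
\[
\det\Bigl(I+\frac{B\Sigma'B^\top}{8(4+a(W)^2)}\Bigr)^{-1/2}\le\det(I+\Lambda(W)/K)^{-1/2}.
\]
Now average over the components.

For an arbitrary law, regard each possible label set $y$ as a single label with effect $By$. This single-label law is strongly Rayleigh and has the same matrix $\Lambda(W)$. Pad two label sets to size $\kmax$ with dummy labels and match their elements. This shows that $|By-By'|\le\kmax a(W)$, and likewise $|By|\le\kmax a(W)$. The same argument then applies.
\end{proof}

\subsection{Optimality of the Fisher Projection}

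\begin{theorem}[Near-optimality at every rank]\label{thm:opt}
Let the label law be $\kappa$-regular, let $1\le r\le d$, and put $K=8\kappa(4+a(\WF)^2)$. Then every projection $W$ of rank $r$ satisfies:
\begin{enumerate}
\item[(i)] $\cI(\WF)\ge\cI^{(K)}(W)$ and $\cC(\WF)\le\cC^{(K)}(W)$;
\item[(ii)] $\cI(\WF)\ge\cI(W)-\frac r2\log K$.
\end{enumerate}
For an arbitrary label law the same holds with $K=8(4+\kmax^2a(\WF)^2)$.
\end{theorem}

\begin{proof}
Multiplying the noise covariance by $K$ divides $\Lambda(W)$ by $K$. By \eqref{eq:two} and \eqref{eq:interlace},
\[
e^{-\cI(\WF)}\le\cC(\WF)\le\prod_{i\le r}(1+\lambda_i/K)^{-1/2}
\le\det(I+\Lambda(W)/K)^{-1/2}\le e^{-\cI^{(K)}(W)}\le\cC^{(K)}(W).
\]
This proves (i). Part (ii) follows from $\cI(W)\le\frac12\sum_{i\le r}\log(1+\lambda_i)$ and $1+\lambda\le K(1+\lambda/K)$.
\end{proof}

The factor $K$ involves only the label effects after the Fisher projection. Nothing is assumed about the competitor $W$. If $K$ stays bounded and the optimal information per retained dimension tends to infinity, then (ii) shows that $\WF$ keeps a fraction $1-o(1)$ of the optimum. Section~\ref{sec:examples} shows that the orders $a^2$ and $\kmax^2$ in (i) cannot be reduced.

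\subsection{Hamming Distance and Nearest-Mean Classification}

The first consequence is a label-distance bound that remains informative for $r<L$. It needs no label distribution.

\begin{corollary}[Label-distance preservation]\label{cor:hamming}
For $0<h\le L/2$, obtain $y^h$ from $y$ by flipping each label independently with probability $h/L$, so that the expected Hamming distance is $h$. Put $G=\frac h{2L}BB^\top$ and $K=8(4+a(W)^2)$. Then
\[
\det(I+G)^{-1/2}\le\max_{y\in\{0,1\}^L}\E\,e^{-|B(y-y^h)|^2/8}\le\det(I+G/K)^{-1/2}.
\]
\end{corollary}

\begin{proof}
Write $B(y^h-y)=\sum_\ell\xi_\ell(1-2y_\ell)b_\ell$, where the $\xi_\ell$ are independent Bernoulli$(h/L)$. For the vector $\xi$, the only nonzero weights are $w_{0\ell}=\Var\xi_\ell\ge h/(2L)$. Theorem~\ref{thm:ball} with columns $\pm b_\ell/2$ gives the upper bound.

For the lower bound, average over uniform $y$. The coordinates of $y^h-y$ are then independent and equal $\pm1$ with probability $h/(2L)$ each. This is the law of the difference of two independent vectors of i.i.d.\ Bernoulli variables with variance $h/(2L)$. Apply \eqref{eq:cutoff} and the first inequality of \eqref{eq:two} to such a vector.
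\end{proof}

The leading generalized eigenvectors of $(AA^\top,\Sigma_w)$ maximize both determinants for every $h$. One projection is thus near-optimal at all Hamming scales.

The second consequence counts how many label sets $r$ features can tell apart.

\begin{corollary}[Number of distinguishable label sets]\label{cor:nearest}
Draw $N$ candidate label sets independently from the label law, and generate $x$ from a uniformly chosen candidate. The task is to find its index. Let $K$ be as in Theorem~\ref{thm:opt}.
\begin{enumerate}
\item[(i)] If $N\le\delta\prod_{i\le r}(1+\lambda_i/K)^{1/2}$, the rule that uses $\WF$ and minimizes $|z-By|$ over the candidates errs with probability at most $\delta$.
\item[(ii)] If $N\ge16\prod_{i\le r}(1+109\lambda_i)^{1/2}$, then for every fixed projection of rank $r$, every rule errs with probability at least $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
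(i) A candidate $y'$ is at least as close as the true $y$ with probability at most $e^{-|B(y-y')|^2/8}$. So the error is at most $N\cC(\WF)\le\delta$.

(ii) Center $z$, let $s=B(y-p)$ be its conditional mean, and use coordinates in which $\Lambda(W)=\diag(l_i)$. Compare with the experiment in which $z\sim N(0,I+\Lambda(W))$ is independent of the candidates and the index. There every rule succeeds with probability $1/N$. By a Gaussian integral, the likelihood ratio has conditional second moment
\[
\prod_i\frac{1+l_i}{\sqrt{1+2l_i}}\exp\Bigl(\frac{s_i^2}{1+2l_i}\Bigr)
\]
in that experiment, given $s$. The event $\sum_is_i^2/(1+2l_i)\le4\sum_il_i/(1+2l_i)$ has probability at least $3/4$. On this event the product is at most $\prod_i[(1+l_i)e^{8l_i/(1+2l_i)}]^{1/2}$. Since $e^{4u}\le1+54u$ on $[0,1]$, this is at most $\prod_i(1+109l_i)^{1/2}$. By Cauchy--Schwarz and \eqref{eq:interlace}, the success probability is at most
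\[
\tfrac14+N^{-1/2}\prod_{i\le r}(1+109\lambda_i)^{1/4}\le\tfrac12.\qedhere
\]
\end{proof}

\section{The Multilabel Objectives}\label{sec:obj}

In the cases of Remark~\ref{rem:same}, Theorem~\ref{thm:opt} applies directly to $\WML$. We now consider independent labels of unequal frequency, where $\WML$ and $\WF$ can differ, and then the Stiefel constraint.

\subsection{Near-Optimality Under Total-Scatter Orthogonality}

\begin{theorem}[Per-label information]\label{thm:marg}
Let the labels be independent, and put $J(W)=\sum_{i\le r}\lambda_i(W)/(1+\lambda_i(W))$.
\begin{enumerate}
\item[(i)] For every projection $W$,
\[
\frac{\log(1+a^2)}{2a^2}\,J(W)\le\cM(W)\le\log(96+24a^2)\,J(W).
\]
\item[(ii)] If all $p_\ell\le1/2$ and $\bar k\ge1$, then $\cM(W)\le(40+28a^2)\,\cM(\WML)$ for every $W$ of rank $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda(W)=\sum_\ell\Lambda_\ell$ with $\Lambda_\ell=p_\ell(1-p_\ell)b_\ell b_\ell^\top$, and put $K=8(4+a^2)$.

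\emph{Upper bound in (i).} Let $R$ be a uniformly random subset of the labels. For each value of $R$, independence and the chain rule give
\[
\sum_{\ell\in R}I(y_\ell;z)\le I(y_R;z)=I(y;z)-I(y_{R^c};z\mid y_R).
\]
Apply Theorem~\ref{thm:two} to both terms on the right, and average over $R$:
\[
\cM(W)\le\log\det(I+\Lambda)-\E\log\det\Bigl(I+\sum_{\ell\notin R}\Lambda_\ell/K\Bigr).
\]
For $H\succeq I$, the number $u=\tr(H^{-1}\Lambda_\ell)/K$ lies in $[0,3]$, where $\sqrt{1+u}\ge1+u/3$. As $\Lambda_\ell$ has rank at most one, this gives
\[
\tfrac12\log\det H+\tfrac12\log\det(H+\Lambda_\ell/K)\ge\log\det(H+\Lambda_\ell/(3K)).
\]
Applying this to one label at a time, the expectation above is at least $\log\det(I+\Lambda/(3K))$. The bound follows from
\[
\log\frac{1+\lambda}{1+\lambda/(3K)}=\int_{1/(3K)}^1\frac{s\lambda}{1+s\lambda}\,\frac{ds}s\le\log(3K)\frac\lambda{1+\lambda}.
\]

\emph{Lower bound in (i).} Center $z$, so that $z=\sum_mX_m+g$ with $X_m=(y_m-p_m)b_m$ and $|X_m|\le a$. Put $C=I+\Lambda$. Fix a value of $y_\ell$, and let $\xi$ be the corresponding value of $X_\ell$. The statistic $V=\xi^\top C^{-1}z$ has conditional mean $q=\xi^\top C^{-1}\xi$. Unconditionally it has variance $q$, and it is the sum of a centered Gaussian and of independent centered terms bounded by $a^2$. Bennett's bound gives, for $s\ge0$,
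\[
\log\E e^{sV}\le q\,(e^{sa^2}-1-sa^2)/a^4.
\]
Take $s=a^{-2}\log(1+a^2)$. By the Donsker--Varadhan inequality, the relative entropy of the conditional law of $z$ with respect to its marginal is at least
\[
sq-\log\E e^{sV}\ge q\,\frac{(1+a^2)\log(1+a^2)-a^2}{a^4}\ge q\,\frac{\log(1+a^2)}{2a^2}.
\]
The last step uses $\log(1+u)\ge u/(1+u/2)$. Average over $y_\ell$ and sum over $\ell$, noting that $\sum_\ell\E X_\ell^\top C^{-1}X_\ell=J(W)$.

\emph{Part (ii).} For independent labels,
\begin{equation}\label{eq:indep}
\Sigma_yD^{-1}\Sigma_y=\diag\bigl(p_\ell(1-p_\ell)^2\bigr),\qquad
T=\diag\bigl(p_\ell(1-p_\ell)(\bar k+1-2p_\ell)\bigr).
\end{equation}
Hence $\frac12A\Sigma_yA^\top\preceq\Sb\preceq A\Sigma_yA^\top$ and $\bar k\Cov(x)\preceq\St\preceq2\bar k\Cov(x)$. It follows that $J/4\le\bar k\Theta\le J$, and so $J(W)\le4J(\WML)$. By (i), the claim holds with the factor
\[
\frac{8a^2\log(96+24a^2)}{\log(1+a^2)}\le8\Bigl(\frac{5a^2}{\log(1+a^2)}+a^2\Bigr)\le40+28a^2.\qedhere
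\]
\end{proof}

Since $J(W)\le r$, part (i) also limits every nonlinear decoder. However many independent labels there are, $r$ linear features carry at most $r\log(96+24a^2)$ nats of per-label information.

\subsection{Collapse Under the Stiefel Constraint}

The ratio trace and the determinant ratio depend only on $\col(W)$, so the constraint $W^\top W=I_r$ does not change their optimal subspace. It does affect the trace ratio $\tr(W^\top\Sb W)/\tr(W^\top\Sw W)$ and the trace difference $\tr(W^\top(\Sb-\Sw)W)$.

Let $\cA=\col(A\Sigma_y)$ be the signal space, and suppose $q=\dim\cA\ge2$. The matrices $T$ and $\Sigma_y$ have the same kernel. Indeed, if $u^\top(y-p)$ vanishes almost surely on $\{k>0\}$, then it vanishes almost surely, since it has mean zero and is constant on $\{k=0\}$. So $\Sb$ and $ATA^\top$ both have range $\cA$. Let $\vartheta_1\ge\dots\ge\vartheta_q>0$ be their generalized eigenvalues on $\cA$. Let $u$ be a leading unit eigenvector, and put $t=u^\top ATA^\top u$.

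\begin{theorem}[Collapse of the trace objectives]\label{thm:collapse}
Let $\Sigma_w=\sigma^2I$ and $d\ge q+r$, and impose $W^\top W=I_r$.
\begin{enumerate}
\item[(i)] If $r\bar k\sigma^2\vartheta_2<t(\vartheta_1-\vartheta_2)$, then $\Lambda(W)$ has rank one for every maximizer $W$ of the trace ratio.
\item[(ii)] If $\vartheta_1<1/2$, then $W^\top x$ is independent of $y$ for every maximizer $W$ of the trace difference. This condition holds for every strongly Rayleigh law with $k\ge3$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The trace ratio is an increasing function of $\tr(W^\top\Sb W)/\tr(W^\top\St W)$. Let $\rho$ be the maximum of the latter. Since $\sigma>0$, we have $\rho<\vartheta_1$. Choosing $u$ and $r-1$ orthonormal vectors of $\cA^\perp$ gives
\[
\rho\ge\frac{\vartheta_1t}{t+r\bar k\sigma^2}>\vartheta_2.
\]
By Sylvester's law of inertia, $G=\Sb-\rho ATA^\top$ has one positive eigenvalue, $q-1$ negative eigenvalues and kernel $\cA^\perp$. As usual for trace ratios \citep{ngo}, every maximizer also maximizes
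\[
\tr\bigl(W^\top(\Sb-\rho\St)W\bigr)=\tr(W^\top GW)-\rho r\bar k\sigma^2.
\]
Its column space is therefore spanned by the positive eigenvector of $G$ and $r-1$ vectors of $\cA^\perp$.

(ii) We have $\Sb-\Sw=(2\Sb-ATA^\top)-\bar k\sigma^2I$. The matrix in parentheses is negative definite on $\cA$ and zero on $\cA^\perp$. So every maximizer has its columns in $\cA^\perp$. For strongly Rayleigh labels, $\Sigma_y\preceq D$ by Lemma~\ref{lem:cf}. If also $k\ge3$, then $\Sigma_yD^{-1}\Sigma_y\preceq\Sigma_y\preceq T/3$, and $\vartheta_1\le1/3$.
\end{proof}

Whenever $\vartheta_1>\vartheta_2$, the condition in (i) holds for all sufficiently small noise. Cleaner data thus cause the collapse. Part (ii) extends an observation that \citet{kb} made for uniform label assignments in their experiments.

\section{Statistical Guarantee}\label{sec:stat}

Let $Y\in\{0,1\}^{n\times L}$ be a fixed label matrix with $n>L+1$, and let the rows of $X$ be generated independently from the model. Let $H$ be the centering matrix and $P$ the orthogonal projector onto $\col(HY)$, of rank $q$. Let $\widehat W$ consist of $r$ leading generalized eigenvectors of
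\[
\widehat S_b=X^\top PX/n,\qquad\widehat S_w=X^\top(H-P)X/(n-1-q).
\]

\begin{proposition}[Finite-sample optimality]\label{prop:stat}
Let the label law be $\kappa$-regular and $0<\delta<1$. Assume $\frac12\Sigma_y\preceq Y^\top HY/n\preceq2\Sigma_y$ and
\[
\varepsilon:=\frac{\sqrt d+\sqrt L+\sqrt{2\log(3/\delta)}}{\sqrt{n-1-L}}\le\frac18\min\bigl(1,\sqrt{\lambda_r/2}\bigr).
\]
With probability at least $1-\delta$, conclusions (i) and (ii) of Theorem~\ref{thm:opt} hold for $\widehat W$ in place of $\WF$, with $K=128\kappa(4+a^2)$.
\end{proposition}

\begin{proof}
By a linear change of coordinates, assume $\Sigma_w=I$. Let the columns of $O$ be an orthonormal basis of $\col(HY)$. Then $\widehat S_b=\widehat M\widehat M^\top$, where $\widehat M=X^\top O/\sqrt n=M+Z/\sqrt n$. Here $Z$ is a standard Gaussian $d\times q$ matrix and $MM^\top=AY^\top HYA^\top/n$. The matrix $(n-1-q)\widehat S_w$ is standard Wishart.

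An $N\times m$ standard Gaussian matrix has largest singular value at most $\sqrt N+\sqrt m+s$ and, for $N\ge m$, smallest singular value at least $\sqrt N-\sqrt m-s$. Each bound fails with probability at most $e^{-s^2/2}$ \citep{ds}. So with probability at least $1-\delta$,
\[
\|\widehat M-M\|_2\le\varepsilon,\qquad(1-\varepsilon)^2I\preceq\widehat S_w\preceq(1+\varepsilon)^2I.
\]
For $i\le r$, the $i$th singular value of $M$ satisfies $s_i\ge\sqrt{\lambda_i/2}\ge8\varepsilon$. By Courant--Fischer, the $i$th sample generalized eigenvalue is at least $(s_i-\varepsilon)^2/(1+\varepsilon)^2$. Hence every unit vector $w$ in the span of the first $i$ sample eigenvectors satisfies
\[
|M^\top w|\ge\frac{1-\varepsilon}{1+\varepsilon}(s_i-\varepsilon)-\varepsilon\ge\frac{s_i}2,
\qquad\text{so}\qquad
w^\top A\Sigma_yA^\top w\ge\frac{s_i^2}8\ge\frac{\lambda_i}{16}.
\]
Thus $\lambda_i(\widehat W)\ge\lambda_i/16$. Theorem~\ref{thm:two} now gives $\cC(\widehat W)\le\prod_{i\le r}(1+\lambda_i/K)^{-1/2}$, and the proof of Theorem~\ref{thm:opt} applies.
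\end{proof}

\section{Discussion}

\subsection{Connections to Existing Methods}

Information-maximizing methods \citep{nenadic,chen} search over the Stiefel manifold. For regular labels, Theorem~\ref{thm:opt} bounds what even a global search could gain over one eigendecomposition. Trace ratio and Fisher subspaces are known to differ for single-label data \citep{ferrandi}. The collapse in Theorem~\ref{thm:collapse}(i) is specific to multilabel scatter, since for single-label data all $\vartheta_i$ equal one.

\subsection{Practical Implications}

Both ends of \eqref{eq:two} can be evaluated without enumerating label sets, so they can guide the choice of $r$. If orthonormal features are required, one should orthonormalize a basis of $\WF$ or $\WML$. This preserves their guarantees, whereas maximizing the Stiefel trace ratio does not.

\subsection{Limitations and Open Questions}

The constants have not been optimized. The optimality results assume Gaussian noise and additive label effects, although Theorem~\ref{thm:ball} involves no noise model. They concern log-loss, confusion and choice among candidates; we make no claim for Hamming loss. Theorem~\ref{thm:marg} is proved only for independent labels. It remains open whether the second bound of Theorem~\ref{thm:ball} holds, with some absolute constant, for uniformly random bases of every matroid.

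\section{Sharpness Examples}\label{sec:examples}

\subsection{Effect Size and Cardinality (Theorem~\ref{thm:opt})}

Take $d=2$, $r=1$, $\Sigma_w=I$ and an integer $m\ge2$. Let $x=(m\xi,N)^\top+\epsilon$, where $\xi$ is a fair bit and $N$ is independent and uniform on $\{0,\dots,m\}$. The signal variances are $m^2/4$ and $m(m+2)/12$. The first is larger, so $\WF=e_1$ and $\cI(\WF)\le\log2$. By \eqref{eq:cutoff},
\[
e^{-\cI^{(K)}(e_2)}\le\frac1{m+1}\sum_{j\in\mathbb Z}e^{-j^2/(8K)}\le\frac{1+\sqrt{8\pi K}}{m+1}.
\]
This is less than $1/2$ when $K<(m-1)^2/(32\pi)$. For such $K$ we have $\cI^{(K)}(e_2)>\cI(\WF)$. The example has two encodings.
\begin{itemize}
\item Use one label with effect $me_1$, and an independent categorical attribute with effects $je_2$ for $0\le j\le m$. The law is strongly Rayleigh, $a(\WF)=m$ and $a=\sqrt2\,m$. So the order $a^2$ is necessary.
\item Use $m$ copies of $\xi$ with effect $e_1$, and the $m$ labels $\mathbf 1\{N\ge j\}$, $1\le j\le m$, with effect $e_2$. Then $a(\WF)=1$, $a=\sqrt2$ and $\kmax=2m$. So the order $\kmax^2$ is necessary for arbitrary laws.
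\end{itemize}

\subsection{Separation of the Objectives (Theorem~\ref{thm:collapse})}

Take $r\ge2$, $d=2r$, $\Sigma_w=I$, and $r$ groups of $m\ge22r$ independent labels. The labels of group $j$ have effect $e_j$. Their frequency is $1/4$ in the first group and $1/2$ in the others. Then $a^2=2$ and $\bar k\ge2$. By \eqref{eq:indep},
\[
\vartheta_1=\frac{3/4}{\bar k+1/2},\qquad\vartheta_2=\frac1{2\bar k},\qquad t=\frac{3m}{16}\Bigl(\bar k+\frac12\Bigr).
\]
Hence $t(\vartheta_1-\vartheta_2)\ge3m/128>r/2=r\bar k\vartheta_2$, and both parts of Theorem~\ref{thm:collapse} apply. The trace difference retains no information, and the trace ratio retains at most $\frac12\log(1+m/4)$. In contrast, $\WML$ spans $e_1,\dots,e_r$, and Theorem~\ref{thm:two} gives
\[
\cI(\WML)\ge\frac r2\log(1+m/256).
\]
As $m\to\infty$, the trace ratio loses a factor $r$ in information, and no fixed change of noise level compensates for this. By Theorem~\ref{thm:marg}(i), it also loses a factor of order $r$ in per-label information.

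\section{Conclusion}

For strongly Rayleigh labels, the Fisher determinant gives the information and the confusion of every projection, up to a change of noise level that depends only on the effect of one label. Reduced-rank Fisher analysis is therefore near-optimal however many labels there are and however many each sample carries. This follows from a small-ball inequality with an absolute constant in every dimension. The guarantee belongs to the generalized eigenspace, and it fails for the trace ratio and trace difference on the Stiefel manifold.

\end{document}
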